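# The Price of Staying Close to the Leader in Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Unimodal algorithms for matroid semi-bandits play the empirically best basis, called the leader, or a basis one exchange away from it. This restriction does not change the order of the asymptotic regret. We determine its cost at a finite horizon, for every matroid and every exploration radius. Let $\boldsymbol x$ be the minimum-norm point of the base polytope. Among policies that stay within $k$ exchanges of the leader, the minimax regret has order
$$\sqrt T\Big[\sum_e x_e^{1/2}(1-x_e)+\frac1{\sqrt k}\Big(\sum_e x_e^{2/3}(1-x_e)\Big)^{3/2}\Big].$$
This holds up to universal constants if the matroid has two disjoint bases, and up to $O(\sqrt{\log n})$ for any matroid on $n$ elements. On uniform matroids of rank $D\le n/2$ and on complete graphs, single-exchange exploration therefore loses a factor $\Theta(\sqrt D)$. We also determine the worst-case additive term in the gap-dependent regret. For single-exchange policies, it can dominate the logarithmic term until $T$ is exponential in $D$.

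## 1 Introduction

In a matroid semi-bandit, a learner chooses in each of $T$ rounds a basis of a rank-$D$ matroid on $n$ elements. It then sees a noisy reward for each chosen element. Optimistic algorithms such as `OMM` (Kveton et al., 2014) may try many uncertain elements together. The algorithm `MAUB` of Delage and Gaudel (2025) instead keeps the basis with the best empirical mean, the *leader*, and swaps at most one element into it. Its authors prove a logarithmic regret bound and report less early regret than `OMM` on large matroids. They suggest that restricted exploration explains this advantage.

We ask how many outside elements a learner must be allowed to try at once. Call a play of an element outside the leader a *challenge*. Call a policy *$k$-local* if it makes at most $k$ challenges per round. What is the best regret of a $k$-local policy on a given matroid?

Counting challenges does not settle the question. A 1-local policy makes at most $T$ challenges, but it observes $DT$ rewards, and the leader moves. The policy could spend a few challenges to bring an element into the leader, where further observations are free. A lower bound has to cover all such strategies.

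**Contributions.**

1. We determine the minimax regret of $k$-local policies on every matroid, up to the factors stated in the abstract (Corollary 5.7). Each matroid has an explicit critical radius $k^*$, and a radius $k\le k^*$ costs a factor $\sqrt{k^*/k}$. Matroids of the same size and rank can have $k^*\asymp1$ or $k^*\asymp D$.
2. We give a $k$-local algorithm, `DRC`, that attains this rate. Its regret is also $O\big(\sum_{e\notin B^*}\log T/\Delta_e+nD/(k\Delta_{\min})\big)$, where $B^*$ is the optimal basis and the $\Delta_e$ are the usual gaps (Theorem 5.2).
3. We show that the term $nD/(k\Delta_{\min})$ is unavoidable in the worst case (Theorem 5.6). This lower bound applies to `MAUB`.

Sections 2 and 3 cover earlier work and background. Section 4 introduces locality and the algorithm. Section 5 states the guarantees, and Section 6 evaluates them on standard matroids. The longer proofs are in the appendix.

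## 2 Related Work

**Unimodal Bandit.** Exploring only around the empirical leader is the principle of `OSUB` (Combes and Proutière, 2014), which `MAUB` adapts to matroids. Réveillard and Combes (2025) show that local exploration can be asymptotically suboptimal when the means have several modes. Our problem has a single mode, and the loss comes from the finite horizon. Benadè et al. (2026) turn local search, including matroid exchange, into bandit algorithms. We know of no earlier lower bound in terms of the exploration radius.

**Regret in Matroid Semi-Bandits.** Without a radius constraint, optimism gives worst-case regret $O(\sqrt{nDT\log T})$, and $\Omega(\sqrt{nDT})$ is necessary on some matroids (Kveton et al., 2014, 2015). Talebi and Proutière (2016) attain the optimal asymptotic constant. Recent work reduces the number of oracle calls (Kim et al., 2025; Nguyen and Dam, 2026) or also handles adversarial rewards (Chen and Honda, 2026). None of these algorithms is constrained to stay near the leader. Table 1 places our bounds among the existing ones.

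*Table 1. Orders of regret. The first row is for bounded rewards. The last row holds on suitable matroids, in the ranges given in Section 5.*

| | Radius | Gap-free | Gap-dependent |
|---|---|---|---|
| `OMM` | $D$ | $\sqrt{nDT\log T}$ | $(n-D)\log T/\Delta'$, with $\Delta'$ the least positive pairwise gap |
| `MAUB` | $1$ | not given | $\sum_e\log T/\Delta_e$, as $T\to\infty$ |
| `DRC` | $k$ | $D\sqrt{nT/k}$ | $\sum_e\log T/\Delta_e+nD/(k\Delta_{\min})$ |
| Lower bound | $k$ | $D\sqrt{nT/k}$ | $nD/(k\Delta_{\min})$ |

**Greedy Play and Rare Exploration.** The closest negative results we know are those of Banihashem et al. (2023). They use martingale arguments to show that greedy and nearly greedy play fail in multi-armed bandits. They also show that a small fraction of optimistic rounds repairs the failure, and Lee and Oh (2025) give positive results of this kind for linear bandits. In our setting the policy chooses freely where its challenges go, and the elements interact through a matroid.

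Our algorithm combines known ingredients. Its index is that of `MOSS` (Audibert and Bubeck, 2009), with element-dependent horizons as in Lattimore (2015). Letting only a random subset of arms depart from their empirical means appears in Jin et al. (2023). The analysis uses an exchange decomposition in the style of Kveton et al. (2014) and the reverse amortization of Wang and Chen (2017).

## 3 Background

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $z_+=\max(z,0)$ and $\log_+z=(\log z)_+$.

**Combinatorial Semi-Bandit Setting.** The rewards of an element $e\in E$ have law $\mathcal N(\mu_e,1)$, with $\boldsymbol\mu\in\mathbb R^E$ unknown. All rewards are independent. We regard them as drawn in advance in a *table*, so that the $s$-th observation of $e$ is the $s$-th entry of row $e$. Let $\hat\mu_{e,s}$ be the average of the first $s$ entries of that row.

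Let $N_e(t)$ be the number of observations of $e$ at the start of round $t$, and let $\hat\mu_e(t)=\hat\mu_{e,N_e(t)}$. Initialization is not charged: the counts $N_e(1)$ are arbitrary fixed integers in $[1,n]$. A policy knows the matroid and $T$, and may randomize. It plays a basis $P(t)$ in round $t$. With $\mu_B=\sum_{e\in B}\mu_e$ and $B^*$ an optimal basis, its regret is
$$R(T)=\mathbb E\sum_{t\le T}(\mu_{B^*}-\mu_{P(t)}).$$
For $f\notin B^*$, let $\Delta_f$ be the least value of $\mu_e-\mu_f$ over the $e\in B^*$ such that $B^*-e+f$ is a basis. Put $\Delta_{\min}=\min_{f\notin B^*}\Delta_f$.

**Matroids.** The matroid $\mathcal M$ has rank function $r$. Its *nullity* $\nu(X)=|X|-r(X)$ is nondecreasing in $X$. We assume that there are no loops or coloops, since they involve no decision.

**Lemma 3.1** (Brualdi, 1969). *For any bases $B$ and $B'$, there is a bijection $\pi:B'\setminus B\to B\setminus B'$ such that $B-\pi(e)+e$ is a basis for every $e\in B'\setminus B$.*

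**Linear Optimization in Matroids.** Given weights $\boldsymbol u$, the *greedy basis* $I$ of a set $A$ is built by scanning $A$ in decreasing weight order and keeping each element not spanned by its predecessors. Ties follow a fixed order. We use three standard facts (Edmonds, 1971).

- **(G1)** For every $\theta$, the set $I\cap\{u\ge\theta\}$ spans $A\cap\{u\ge\theta\}$.
- **(G2)** If $A'\subseteq A$, the greedy basis of $A'$ contains $I\cap A'$.
- **(G3)** For nondecreasing $\varphi\ge0$, the set $I$ maximizes $\sum_{e\in I}\varphi(u_e)$ among independent subsets of $A$.

If $L$ is the greedy basis of $E$ and $X\subseteq\{u\ge\theta\}$, then (G1) gives $r(X)\le|L\cap\{u\ge\theta\}|$. Hence
$$|X\setminus L|\le\nu(X)+\big|(L\cap\{u\ge\theta\})\setminus X\big|.\tag{1}$$

**The Minimum-Norm Point.** The base polytope is the convex hull of the indicator vectors of bases. Let $\boldsymbol x$ be its point of least Euclidean norm. Its level sets, in increasing order of value, are the *layers* $E_1,E_2,\dots$. Write $E_{\le j}=E_1\cup\dots\cup E_j$.

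**Lemma 3.2** (Fujishige, 1980). *For every $j$, $\sum_{e\in E_{\le j}}x_e=r(E_{\le j})$.*

A matroid is *uniformly dense* if its base polytope contains a constant vector. By Lemma 3.2, the restriction of $\boldsymbol x$ to $E_j$ lies in the base polytope of $\mathcal M_j=(\mathcal M|E_{\le j})/E_{\le j-1}$. So each $\mathcal M_j$ is uniformly dense, and $1/n\le x_e\le1-1/n$. Summation by parts also gives, for every basis $B$ and nonincreasing function $g$,
$$\sum_{e\in B}g(x_e)\le\sum_{e\in E}x_e\,g(x_e).\tag{2}$$

Elements of $U=\{e:x_e>1/2\}$ are *heavy*, and the others are *light*. Put $d=\sum_{e\in U}(1-x_e)$. By (2), every basis omits at most $d$ heavy elements. Let $\rho=|U|/d$, with $\rho=1$ if $U=\emptyset$. Since $d$ is an integer, $1\le\rho\le n$. If $U\ne\emptyset$, every basis contains more than half of $U$. So a matroid with two disjoint bases has $\rho=1$.

## 4 Local Approach to Learn in Matroids

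### 4.1 Locality

**Definition 4.1** (Leader and local policies). The *leader* $L(t)$ is the greedy basis of $E$ for $\hat{\boldsymbol\mu}(t)$. A policy is *$k$-local* if $|P(t)\setminus L(t)|\le k$ in every round. We write
$$Q(T)=\mathbb E\sum_{t\le T}|P(t)\setminus L(t)|,\qquad R_k^*(T)=\inf_{k\text{-local policies}}\ \sup_{\boldsymbol\mu}R(T).$$

Throughout, $k\in\{1,\dots,D\}$. The case $k=D$ imposes no constraint. The rate will be expressed through
$$\Gamma=\sum_ex_e^{1/2}(1-x_e),\qquad\Lambda=\Big(\sum_ex_e^{2/3}(1-x_e)\Big)^{3/2},\qquad\Psi_k=\Gamma+\frac\Lambda{\sqrt k}.$$
The term $\Gamma$ is the ordinary statistical cost of the problem. Our subject is the second term.

`MAUB` tests its stored leader against a neighborhood that can be one round out of date. It is 1-local on every matroid if the neighborhood is refreshed before this test. On partition matroids that select one element per block, the neighborhood does not depend on the means, so `MAUB` is 1-local as published.

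The lower bounds rest on a quantity that observing the leader cannot increase.

**Lemma 4.2** (One-way potential). *Let $\varphi\ge0$ be nondecreasing, let $A\subseteq E$, and define*
$$\Phi_A(\boldsymbol u)=\min_{I\subseteq A\text{ independent}}\ \sum_{e\in A\setminus I}\varphi(u_e).$$
*Let $L$ be the greedy basis of $E$ for $\boldsymbol u$. There is a set $J\subseteq A\setminus L$, determined by $A$ and $\boldsymbol u$, such that for every $\boldsymbol u'$,*
$$\Phi_A(\boldsymbol u')-\Phi_A(\boldsymbol u)\le\sum_{e\in J}\big(\varphi(u'_e)-\varphi(u_e)\big).$$

*Proof.* Let $I$ be the greedy basis of $A$ for $\boldsymbol u$, and put $J=A\setminus I$. By (G2), $J$ avoids $L$. By (G3), $I$ attains the minimum defining $\Phi_A(\boldsymbol u)$. It is also feasible for $\Phi_A(\boldsymbol u')$. ∎

### 4.2 `DRC`

The algorithm `DRC` (Draw Random Challengers) draws up to $k$ elements outside the leader. It then plays optimistically among those elements and the leader's own.

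**Definition 4.3** (Parameters). Put $(y_e,\rho_e)=(x_e,1)$ for light $e$, and $(y_e,\rho_e)=(1,\rho)$ for heavy $e$. Define
$$W=d+\sum_{e\notin U}x_e^{2/3},\qquad p_e=\frac{y_e^{2/3}}W,\qquad q_e=\min(y_e,kp_e),\qquad H_e=\lceil q_eT\rceil.$$
The *index* of $e$ is $\bar\mu_e(t)=\hat\mu_e(t)+b_e(N_e(t))$, where $b_e(s)=2\sqrt{\log_+(\rho_eH_e/s)/s}$.

> **Algorithm 1: `DRC`.** In each round $t$:
> 1. Compute the leader $L(t)$.
> 2. Make $k$ independent draws. Each returns $e\notin L(t)$ with probability $p_e$, and returns nothing with the remaining probability. Let $Y(t)$ be the set of elements returned.
> 3. Play the greedy basis of $L(t)\cup Y(t)$ for the weights $\bar{\boldsymbol\mu}(t)$.

The leader omits at most $d$ heavy elements, so the probabilities in step 2 sum to at most one. The policy is $k$-local because $|Y(t)|\le k$.

The exponent $2/3$ has a simple motivation. An element challenged at rate $q_e$ can remain underestimated by about $(q_eT)^{-1/2}$. In view of (2), one should minimize $\sum_ex_eq_e^{-1/2}$ subject to $\sum_eq_e\le k$. This gives $q_e\propto x_e^{2/3}$.

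## 5 Theoretical Analysis

### 5.1 Regret Upper-bound

Let $\tau_e(t)$ be the largest $\theta$ such that $\{f\in L(t)\cup Y(t):\bar\mu_f(t)\ge\theta\}$ spans $e$. Call $e$ *neglected* in round $t$ if $\tau_e(t)<\bar\mu_e(t)$. A neglected element lies outside $L(t)\cup Y(t)$, although its index is high enough for it to be played.

**Lemma 5.1** (Time spent neglected, proof in App. C). *Fix $e$, $s$ and a round $t_1$. Condition on the reward table and on the draws before round $t_1$. The expected number of rounds $t\ge t_1$ in which $e$ is neglected and $N_e(t)=s$ is at most $2/q_e$.*

**Theorem 5.2** (Regret of `DRC`, proof in App. C). *For $T\ge n^2$ and every $\boldsymbol\mu$, `DRC` satisfies*
$$R(T)\le C\sqrt T\,\min\Big(\sqrt{1+\log\rho}\;\Psi_k,\ D\sqrt{n/k}\Big).$$
*If the optimal basis is unique, it also satisfies*
$$R(T)\le C\sum_{f\notin B^*}\frac{\log T}{\Delta_f}+C\,\frac{nD}{k\Delta_{\min}}.$$

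### 5.2 Regret Lower-bound

The main lemma limits what a policy can learn through changes of leader. When the means are close and challenges are scarce, the well-observed elements form nearly an independent set.

**Lemma 5.3** (Limits of free exploration, proof in App. D). *For every $\eta\in(0,1/2]$ there is an integer $K\ge1$ with the following property. Let $h\ge\max_eN_e(1)$ be an integer, and let $\boldsymbol\mu\in[0,1/(K\sqrt h)]^E$. For a threshold $\delta>0$ depending only on $\eta$ and $h$, define*
$$O(t)=\{e:N_e(t)\ge Kh\},\qquad F(t)=\{e\in O(t):\hat\mu_e(t)\ge-\delta\}.$$
*Then, for every matroid, every policy, every element $e$ and $Kh\le t\le T$,*
$$\mathbb P\big(e\in O(t)\setminus F(t)\big)\le\eta,\qquad\mathbb E\,\nu(F(t))\le5\eta(n-D)+\frac{K\,Q(T)}h.$$

The bound depends on the horizon only through $Q(T)$. Rounds spent playing the leader contribute nothing to it.

From now on, fix $\eta=1/320$, the corresponding $K$, and $c_1=\eta/K$. We first turn the lemma into a regret bound on one layer.

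**Lemma 5.4** (One layer, proof in App. E). *Let $\mathcal M$ be uniformly dense, with $x=D/n$ and $v=nx(1-x)$. Let $G$ contain each element independently with probability $x$, and put $\boldsymbol\mu=\varepsilon\mathbf 1_G$. Denote by $\bar R$ and $\bar Q$ the averages of $R(T)$ and $Q(T)$ over $G$. Then $\bar R\ge\varepsilon vT/32$ in each of the following cases.*

*(a) $\varepsilon=c_1/\sqrt{xT}$ and $\max_eN_e(1)\le xT$.*

*(b) $\varepsilon=c_1/\sqrt h$ for an integer $h$ with $\max_eN_e(1)\le h\le c_1xT$ and $\bar Q\le c_1(n-D)h$.*

The layers of a general matroid share one budget of challenges. Choosing a different $\varepsilon$ in each layer produces the exponent $2/3$.

**Theorem 5.5** (Every matroid, proof in App. E). *Let $T\ge n^3$. Every policy with $Q(T)\le kT$ for all $\boldsymbol\mu$ satisfies $\sup_{\boldsymbol\mu}R(T)\ge c\,\Psi_k\sqrt T$.*

This theorem needs locality only on average. Saving challenges and spending them in bursts does not avoid the loss.

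**Theorem 5.6** (The additive term, proof in App. F). *Let $\mathcal M$ select one element from each of $D$ blocks of size $m\ge2$. Suppose $k\le cn$, $0<\Delta\le c/\sqrt n$ and $T\ge n/(k\Delta^2)$. For every $k$-local policy, there is an instance with a unique optimal basis and all gaps equal to $\Delta$ on which*
$$R(T)\ge c\,\frac{nD}{k\Delta}.$$

In this range of parameters, a guarantee $R(T)\le C_0(n-D)\log T/\Delta$ therefore requires $T\ge\exp(cD/(C_0k))$. With $k=D$, Theorem 5.2 gives a guarantee of that form for all $T\ge n^2$.

The hard means can be made positive and distinct, as Delage and Gaudel assume. A common shift preserves locality, and the regret at a fixed horizon is continuous in $\boldsymbol\mu$.

### 5.3 Critical Radius

**Corollary 5.7.** *For every matroid, every $k$ and $T\ge n^3$,*
$$c\,\Psi_k\sqrt T\le R_k^*(T)\le C\sqrt{1+\log\rho}\;\Psi_k\sqrt T.$$
*The critical radius $k^*=(\Lambda/\Gamma)^2$ is at most $\min(D,n-D)$. Up to a factor $C\sqrt{1+\log\rho}$ in either direction,*
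$$R_k^*(T)/R_D^*(T)\quad\text{equals}\quad1+\sqrt{k^*/k}.$$
*These estimates are tight up to universal constants when $\mathcal M$ has two disjoint bases.*

*Proof.* The first claim combines Theorems 5.2 and 5.5. Hölder's inequality gives $\Lambda^{2/3}\le\Gamma^{2/3}\big(\sum_ex_e(1-x_e)\big)^{1/3}$. Hence $k^*\le\sum_ex_e(1-x_e)\le\min(D,n-D)$. It follows that $\Gamma\le\Psi_D\le2\Gamma$, while $\Psi_k=\Gamma(1+\sqrt{k^*/k})$. ∎

## 6 Benchmark Matroids

We evaluate the rate on examples from the four families used by Delage and Gaudel. The entries of Table 2 follow from Corollary 5.7, and no simulation is involved.

The point $\boldsymbol x$ is unique, so it is invariant under automorphisms. In the first three rows this gives $x_e=D/n$ and $k^*=D(n-D)/n$. In the last row, $x_e$ is the inverse of the size of the block containing $e$.

*Table 2. Rates up to universal constants.*

| Matroid | $R_k^*(T)/\sqrt T$ | $k^*$ |
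|---|---|---|
| Uniform, $D\le n/2$ | $D\sqrt{n/k}$ | $D$ |
| Graphic: complete graph on $N\ge4$ vertices | $N^2/\sqrt k$ | $N$ |
| Linear: nonzero vectors of $\mathbb F_2^D$, $D\ge3$ | $D\,2^{D/2}/\sqrt k$ | $D$ |
| Transversal: one element from each of $D-1$ pairs and from one block of size $m\ge2$ | $D^{3/2}/\sqrt k+\sqrt m$ | $\dfrac{D^3+m}{D^2+m}$ |

In the first three rows, an order-optimal policy must be allowed to replace a constant fraction of the leader. In the last row with $m=D^3$, one challenge per round suffices. Size and rank therefore do not determine the price of locality.

These results are compatible with the experiments of Delage and Gaudel. Those use $D\le19$ and $T\ge10^5$, so the ratio $D/\log T$ that drives Theorem 5.6 is below two.

## 7 Discussion and Perspectives

Single exchanges certify that a basis is optimal, and they suffice for logarithmic regret. At a finite horizon, however, many elements of the leader can be wrong together, and they compete for the same challenges. The quantity $\Lambda$ measures this competition.

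Two questions remain. Our bounds differ by a factor $\sqrt{1+\log\rho}$, which is unbounded only when the heavy elements have $x_e$ close to one on average. Also, `DRC` uses the horizon and recomputes the leader in every round. We do not know whether its guarantees can be combined with the finite expected number of oracle queries of Nguyen and Dam (2026).

## A Proof Diagram

```
Lemma 5.1 ------------------------------> Theorem 5.2 --+
                                                        +--> Corollary 5.7
Lemma 4.2 --> Lemma 5.3 --> Lemma 5.4 --> Theorem 5.5 --+
                  |
                  +---------------------> Theorem 5.6
```

We omit the argument $t$ when the round is clear.

## B Concentration and Counting

For $u>0$, apply Ville's inequality to the martingales $\exp(\pm us(\hat\mu_{e,s}-\mu_e)-su^2/2)$. For either sign and any $s_0>0$, this gives
$$\mathbb P\big(\exists s\ge s_0:\pm(\hat\mu_{e,s}-\mu_e)\ge u\big)\le\exp(-s_0u^2/2).\tag{3}$$
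Integrating the tails, we get
$$\sum_{s\ge1}\mathbb E\big(\pm(\hat\mu_{e,s}-\mu_e)-u\big)_+\le\int_u^\infty\frac2{z^2}\,dz=\frac2u.\tag{4}$$

**Underestimation by the index.** Let $Z_e=\sup_s(\mu_e-\hat\mu_{e,s}-b_e(s))_+$. Lemma 9.3 of Lattimore and Szepesvári (2020) states that, for $H>1$ and $z>0$,
$$\mathbb P\Big(\exists s\ge1:\hat\mu_{e,s}+2\sqrt{\log_+(H/s)/s}+z\le\mu_e\Big)\le\frac{15}{Hz^2}.$$
Since $W\le n$, we have $q_e\ge n^{-5/3}$. So $T\ge n^2$ implies $1<q_eT\le H_e\le2q_eT$. Integration then yields
$$\mathbb E(Z_e-u)_+\le\frac{15}{\rho_eH_eu}.\tag{5}$$

**An envelope.** Define
$$w_e(s)=H_e^{1/4}\min(s,H_e)^{-3/4},\qquad\xi_e=\sup_s\frac{|\hat\mu_{e,s}-\mu_e|}{w_e(s)}.$$
Note that $\sum_{s<H_e}w_e(s)\le4\sqrt{H_e}$. Apply (3) to the range $s\ge H_e/2$ and to each range $2^{-j-1}H_e\le s<2^{-j}H_e$ with $j\ge1$. This gives $\mathbb P(\xi_e>z)\le2\sum_{j\ge0}\exp(-2^{j/2}z^2/4)$. The sum is at most $C\exp(-z^2/4)$ for $z\ge1$. Hence, for all $u\ge0$,
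$$\mathbb E(\xi_e-u)_+\le C\exp(-u^2/4).\tag{6}$$

**Lemma B.1** (Few elements lag behind). *Suppose that every basis omits at most $d'$ elements of a set $A$. For each integer $s\ge1$, at most $2d'$ elements of $A$ satisfy $N_e(2s+1)\le s$.*

*Proof.* Each such element was omitted in at least $s$ of the first $2s$ rounds. These rounds contain at most $2sd'$ omissions of elements of $A$. ∎

## C Regret of `DRC`

### Proof of Lemma 5.1

Condition on the table and on all draws before round $t$, and suppose $e\notin L$. Let $\mathcal E$ be the event that $e$ is not spanned by
$$\{f\in(L\cup Y)\setminus\{e\}:\bar\mu_f\ge\bar\mu_e\}.$$
The element $e$ is neglected exactly on $\mathcal E\cap\{e\notin Y\}$, and it is played on $\mathcal E\cap\{e\in Y\}$.

If $p_e=1$, then $e$ is not neglected. Otherwise, condition further on exactly $j$ draws returning $e$. The set $Y\setminus\{e\}$ then comes from $k-j$ independent draws from a fixed law. Removing elements from that set preserves $\mathcal E$, so the conditional probability of $\mathcal E$ is nondecreasing in $j$. Thus $\mathbb P(\mathcal E\mid e\in Y)\ge\mathbb P(\mathcal E\mid e\notin Y)$.

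Since $\mathbb P(e\in Y)=1-(1-p_e)^k\ge q_e/2$, we obtain
$$\mathbb P(e\text{ is neglected})\le\frac2{q_e}\,\mathbb P(e\text{ is played}).$$
This also holds when $e\in L$. Sum it over the rounds $t\ge t_1$ with $N_e(t)=s$. The element is played in at most one of them. ∎

### Proof of Theorem 5.2

Let $\pi:B^*\setminus P\to P\setminus B^*$ be given by Lemma 3.1, and let $e\in B^*\setminus P$. By (G1), the set $P\cap\{\bar\mu\ge\tau_e\}$ spans $e$. It therefore contains every element of $P$ that can be exchanged for $e$. Hence $\bar\mu_{\pi(e)}\ge\tau_e$, and
$$\mu_{B^*}-\mu_P\le\sum_{f\in P\setminus B^*}(\bar\mu_f-\mu_f)+\sum_{e\in B^*\setminus P}(\mu_e-\tau_e).\tag{7}$$
Applying (G1) to the leader gives $\tau_e\ge\hat\mu_e$, because the bonuses are nonnegative. Therefore
$$\mu_e-\tau_e\le\begin{cases}\mu_e-\hat\mu_e&\text{if }e\text{ is neglected},\\ Z_e&\text{otherwise}.\end{cases}\tag{8}$$

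**Gap-free bound.** All heavy elements share the parameters $q=\min(1,k/W)$ and $H=\lceil qT\rceil$, and the same envelope $w$. Put
$$\alpha=\sum_{e\notin U}x_eq_e^{-1/2},\qquad\beta=dq^{-1/2}.$$
Since $W\le2\Lambda^{2/3}$,
$$\alpha+\beta\le\sum_{e\notin U}\sqrt{x_e}+d+\frac{W^{3/2}}{\sqrt k}\le3\Psi_k.\tag{9}$$
By (2), and since $q_e\le x_e$ for light $e$, every basis $B$ satisfies
$$\sum_{e\in B\setminus U}\frac T{\sqrt{H_e}}\le\alpha\sqrt T,\qquad\sum_{e\notin U}\sqrt{H_e}\le\alpha\sqrt{2T}.\tag{10}$$
We split the sum of (7) over all rounds into three parts.

*Played elements.* We have
$$\bar\mu_f-\mu_f\le H_f^{-1/2}+\big(\hat\mu_f-\mu_f-H_f^{-1/2}\big)_++b_f(N_f).$$
Since $\log z\le\sqrt z$, the bonus satisfies $b_f(s)\le2\sqrt{(\log\rho_f)/s}+2w_f(s)\mathbf 1\{s<H_f\}$. Different plays of $f$ have different counts. By (4), the last two terms of the display therefore sum in expectation to at most $10\sqrt{H_f}+4\sqrt{T\log\rho_f}$.

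By (10), the light elements contribute at most $C\alpha\sqrt T$. At most $d$ heavy elements lie outside $B^*$, and they contribute at most $C\beta\sqrt{T(1+\log\rho)}$.

*Omitted elements that are not neglected.* Write $Z_e\le H_e^{-1/2}+(Z_e-H_e^{-1/2})_+$. By (5) and (10), the light elements of $B^*$ contribute at most $16\alpha\sqrt T$. Each round omits at most $d$ heavy elements. Their contribution is therefore at most
$$T\Big(\frac d{\sqrt H}+\frac{15|U|}{\rho\sqrt H}\Big)\le16\beta\sqrt T.$$

*Neglected elements.* Let $V_e=\sum_tw_e(N_e(t))\mathbf 1\{e\text{ is neglected in round }t\}$. This part is at most $\mathbb E\sum_{e\in B^*}\xi_eV_e$. Let $\mathcal X$ denote the reward table, which determines every $\xi_e$. By Lemma 5.1,
$$\mathbb E[V_e\mid\mathcal X]\le\frac T{\sqrt{H_e}}+\frac{8\sqrt{H_e}}{q_e}\le13\sqrt{T/q_e}.\tag{11}$$
Together with (2) and (6), this bounds the contribution of the light elements by $C\alpha\sqrt T$.

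For the heavy elements, let $m(s)$ count the pairs $(e,t)$ such that $e\in U$ is neglected in round $t$ and $N_e(t)\le s$. At most $d$ heavy elements are neglected per round, so the first $2s$ rounds give at most $2ds$ pairs. By Lemma B.1, all later pairs involve at most $2d$ elements, which are known at the start of round $2s+1$. By Lemma 5.1, each gives at most $2s/q$ pairs in conditional expectation.

Thus $\mathbb E[m(s)\mid\mathcal X]\le6ds/q$. Summation by parts gives
$$\mathbb E\Big[\sum_{e\in U}V_e\,\Big|\,\mathcal X\Big]\le\frac{dT}{\sqrt H}+\sum_{s<H}\big(w(s)-w(s+1)\big)\frac{6ds}q\le\frac{dT}{\sqrt H}+\frac{24d\sqrt H}q\le C\beta\sqrt T.$$
Now write $\xi_e\le u+(\xi_e-u)_+$ with $u=2\sqrt{\log\rho}$. By (6) and (11),
$$\mathbb E\sum_{e\in U}\xi_eV_e\le Cu\beta\sqrt T+C\frac{|U|}\rho\sqrt{T/q}\le C\beta\sqrt{T(1+\log\rho)}.$$

The three parts give $R(T)\le C\sqrt T(\alpha+\beta+\beta\sqrt{\log\rho})$. By (9), this proves the first bound in the minimum.

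For the second, Hölder's inequality gives $\Gamma\le\sqrt{nD}$ and $\Lambda\le D\sqrt n$. So $\Psi_k\le2D\sqrt{n/k}$. Moreover, $d\le D$, $|U|\le2D$ and $1/q\le n/k$. Hence $\beta^2\log\rho\le d|U|/q\le2D^2n/k$.

**Gap-dependent bound.** Lemma 3.1 with $B=B^*$ gives $\mu_{B^*}-\mu_P\ge\sum_{f\in P\setminus B^*}\Delta_f$. Subtracting two thirds of this inequality from (7) yields
$$\frac{\mu_{B^*}-\mu_P}3\le\sum_{f\in P\setminus B^*}\Big(\bar\mu_f-\mu_f-\frac{\Delta_f}3\Big)_++\sum_{e\in B^*\setminus P}\Big(\mu_e-\tau_e-\frac{\Delta_{\min}}3\Big)_+.$$
We have $b_f(s)\le\sqrt{8(\log T)/s}$, and $\sum_{s\ge1}(z/\sqrt s-u)_+\le z^2/u$ for $z,u>0$. Apply this inequality and (4), each with $u=\Delta_f/6$. The terms for $f$ sum in expectation to at most $(48\log T+12)/\Delta_f$.

By (8), (5), Lemma 5.1 and (4), the terms for $e$ sum in expectation to at most
$$\frac{45T}{H_e\Delta_{\min}}+\frac2{q_e}\cdot\frac6{\Delta_{\min}}\le\frac{57}{q_e\Delta_{\min}}.$$
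Finally, $q_e$ is nondecreasing in $x_e$, and $y_e\ge x_e$. So (2) gives
$$\sum_{e\in B^*}\frac1{q_e}\le\sum_e\frac{x_e}{q_e}\le n+\frac Wk\sum_ex_e^{1/3}\le n+\frac{nD}k\le\frac{2nD}k.$$
Here we used $W\le\sum_ex_e^{2/3}\le D^{2/3}n^{1/3}$ and $\sum_ex_e^{1/3}\le D^{1/3}n^{2/3}$. ∎

## D Free Exploration

*Proof of Lemma 5.3.* We apply Lemma 4.2 to a growing set. It starts from an independent set, and other elements join it when their empirical mean is low. The potential can then rise only through challenges. Steps 1 to 3 show that almost all well-observed elements join the set, and Step 4 bounds the potential.

Write $Q=Q(T)$. Put $a=3+\lceil2/\eta\rceil$ and $b=\sqrt{a/\eta}$. A standard Gaussian random walk is almost surely unbounded below. So there is an integer $\kappa>a$ such that this walk, started at or below $(2a+1)b$, falls below $-2$ within $\kappa-a$ steps with probability at least $1-\eta$. Set
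$$\delta=\frac1{2\kappa\sqrt h},\qquad K=\big\lceil20\kappa^2+8\kappa^2\log(1/\eta)\big\rceil.$$
Then $0\le\mu_e\le\delta$ for all $e$. The first claim follows from (3), since $\exp(-Kh\delta^2/2)\le\eta$.

**Step 1: choosing a starting round.** Call $e$ *young* while $N_e<h$. By Lemma B.1, young elements are played at most $2(n-D)h$ times after round $2h$. Also, $|L\setminus P|=|P\setminus L|$ in every round.

Average over the rounds in $(2h,(a-1)h]$. There is a deterministic round $t_0$ in this range such that the set $J_0$ of young elements of $L(t_0)$ satisfies
$$\mathbb E|J_0|\le\frac{2(n-D)h+Q}{(a-3)h}\le\eta(n-D)+Q/h.\tag{12}$$
Every element has $N_e(t_0)\le ah$.

**Step 2: few outside elements start high.** Let $S_e(s)=s(\hat\mu_{e,s}-\mu_e)$, and define
$$X_0=\Big\{e:\max_{s\le ah}S_e(s)\ge b\sqrt h\Big\}.$$
Kolmogorov's inequality gives $\mathbb P(e\in X_0)\le\eta$. For any fixed basis $B$ we have $\nu(X_0)\le|X_0\setminus B|$. Hence $\mathbb E\,\nu(X_0)\le\eta(n-D)$.

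Put $\theta=2b/\sqrt h$ and $X=X_0\cap\{\hat\mu(t_0)\ge\theta\}$. Consider an element that is not young at $t_0$ and has $\hat\mu_e(t_0)\ge\theta$. It satisfies $S_e(N_e(t_0))\ge h(\theta-\delta)\ge b\sqrt h$, so it belongs to $X$. Thus (1) gives $|X\setminus L(t_0)|\le\nu(X_0)+|J_0|$.

The set $V=\{e\notin L(t_0):S_e(N_e(t_0))>2ab\sqrt h\}$ is contained in $X\setminus L(t_0)$. Therefore
$$\mathbb E|V|\le2\eta(n-D)+Q/h.\tag{13}$$

**Step 3: most other outside elements dip.** Say that $e$ *dips* if $S_e(jh)\le-2\sqrt h$ for some integer $j\in[a,\kappa]$. In that case $\hat\mu_{e,jh}\le\delta-2/(\kappa\sqrt h)=-3\delta$.

Condition on the history at the start of round $t_0$, and let $e\notin L(t_0)\cup V$. The unread entries of row $e$ are still independent Gaussians. By Chebyshev's inequality, $S_e(ah)\le(2a+1)b\sqrt h$ with probability at least $1-\eta$. The sequence $(S_e(jh)/\sqrt h)_{j\ge a}$ is a standard Gaussian random walk. So $e$ dips with conditional probability at least $1-2\eta$.

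For $t\ge t_0$, define
$$A(t)=(L(t_0)\setminus J_0)\cup\{e:\exists t'\in[t_0,t],\ N_e(t')\ge h\text{ and }\hat\mu_e(t')\le-2\delta\}.$$
If $e\in F(t)$, its count takes every value in $[ah,\kappa h]$ between rounds $t_0$ and $t$. So each element of $F(t)$ that dips belongs to $A(t)$. Combining this with (12) and (13), we get
$$\mathbb E|F(t)\setminus A(t)|\le\mathbb E|J_0|+\mathbb E|V|+2\eta(n-D)\le5\eta(n-D)+2Q/h.\tag{14}$$

**Step 4: bounding the potential.** Let $\varphi$ equal $0$ below $-2\delta$ and $1$ above $-\delta$. In between, put $\varphi(-2\delta+z\delta)=3z^2-2z^3$. This function is nondecreasing and $2/\delta$-Lipschitz, and its derivative is $6/\delta^2$-Lipschitz.

Let $\Phi(t)=\Phi_{A(t)}(\hat{\boldsymbol\mu}(t))$. Taking $I=L(t_0)\setminus J_0$ shows that $\Phi(t_0)=0$. An element joins $A(t)$ later only when its $\varphi$-value is zero, so joining does not increase the potential.

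By Lemma 4.2, $\Phi(t+1)-\Phi(t)$ is therefore at most the sum of the increments of $\varphi(\hat\mu_e)$ over a subset of $A(t)\setminus L(t)$. This subset is known at the start of round $t$. Only its played elements change, and each such play is a challenge.

Consider one such challenge, with count $N\ge h$ and empirical mean $u$. The new mean is $u'+\zeta/(N+1)$, where $u'=u+(\mu_e-u)/(N+1)$ and $\zeta$ is a fresh standard Gaussian. If $\varphi(u')>\varphi(u)$, then $u'>-2\delta$, and so $u'-u=(\mu_e-u')/N\le3\delta/h$. Hence $\varphi(u')-\varphi(u)\le6/h$ in all cases.

By Taylor's formula, the centered noise adds at most $3/(\delta^2h^2)=12\kappa^2/h$ in expectation. Summing over all challenges gives $\mathbb E\,\Phi(t)\le18\kappa^2Q/h$.

Every independent set omits at least $\nu(F(t)\cap A(t))$ elements of $F(t)\cap A(t)$, and each of them has $\varphi$-value one. So $\nu(F(t))\le\Phi(t)+|F(t)\setminus A(t)|$. The lemma follows from (14), since $18\kappa^2+2\le K$. ∎

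## E Minimax Lower Bound

### Proof of Lemma 5.4

The regret of round $t$ is $\varepsilon(r(G)-|G\cap P(t)|)$, which is nonnegative. Note that $v=x(n-D)\le\min(D,n-D)$.

We use the correlation gap for rank functions (Calinescu et al., 2007). It states that if elements are sampled independently, with probabilities forming a point of the base polytope, then the sample has expected rank at least $(1-\exp(-1))D\ge0.63D$.

For $x\le1/2$, this gives $\mathbb E\,r(G)-xD\ge0.13D$. For $x>1/2$, apply it to $E\setminus G$ in the dual matroid, whose rank function satisfies $r^*(E\setminus G)=|E\setminus G|+r(G)-D$. We obtain $\mathbb E\,r(G)\ge D-0.37(n-D)$, while $xD=D-x(n-D)$. In both cases,
$$\mathbb E\,r(G)\ge xD+v/8.\tag{15}$$

Let $\mathbb P^e_1$ and $\mathbb P^e_0$ denote the laws conditioned on $e\in G$ and on $e\notin G$. Every event $\mathcal E$ satisfies
$$\mathbb P(e\in G,\ \mathcal E)=x\,\mathbb P(\mathcal E)+x(1-x)\big(\mathbb P^e_1(\mathcal E)-\mathbb P^e_0(\mathcal E)\big).\tag{16}$$

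**Case (a).** This is the usual change of measure. On the history at the start of round $T$, together with $G\setminus\{e\}$ and the policy's randomness, the divergence of $\mathbb P^e_i$ from $\mathbb P^e_{1-i}$ is $\varepsilon^2\mathbb E^e_i[N_e(T)]/2$. Apply Pinsker's inequality in the better of the two directions. For $\mathcal E=\{e\in P(t)\}$, the difference in (16) is at most $\frac\varepsilon2\sqrt{\mathbb E N_e(T)}$.

Since $\sum_eN_e(T)\le2nxT$, these differences sum to at most $c_1n$. Thus $\mathbb E|G\cap P(t)|\le xD+c_1v$, and (15) gives the claim.

**Case (b).** Put $H=Kh$, so that $H\le\eta xT$. Fix a round $t>T/2$. Lemma 5.3 applies for every $G$. Averaging it over $G$ gives
$$\mathbb E\,\nu(F)\le6\eta(n-D),\qquad\mathbb E|O\setminus(F\cup G)|\le\eta n(1-x)=\eta(n-D).\tag{17}$$

The event $\{e\in O\}$ depends on row $e$ only through its first $H$ entries. By Pinsker's inequality, its probabilities under $\mathbb P^e_1$ and $\mathbb P^e_0$ differ by at most $\varepsilon\sqrt H/2\le\eta$. So (16) gives
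$$\mathbb E|G\cap O|\le x\,\mathbb E|O|+\eta v\le xD+x\,\mathbb E|O\setminus P|+\eta v.$$
We also have $|G\cap P|\le|P\setminus O|+|G\cap O|-|(G\cap O)\setminus P|$. Since $x\le1$, it follows that
$$\mathbb E|G\cap P|\le xD+\eta v+\mathbb E|P\setminus O|+x\,\mathbb E|O\setminus(P\cup G)|.\tag{18}$$

Inequality (1), with $X=F$ and $\theta=-\delta$, gives $|F\setminus L|\le\nu(F)+|L\setminus O|$. Hence
$$|O\setminus(P\cup G)|\le|O\setminus(F\cup G)|+|F\setminus P|\le|O\setminus(F\cup G)|+\nu(F)+|P\setminus O|+2|P\setminus L|.$$
Substituting this and (17) into (18), we get
$$\mathbb E|G\cap P|\le xD+8\eta v+2\,\mathbb E|P\setminus O|+2\,\mathbb E|P\setminus L|.$$

Now sum over $t>T/2$. Since $T/2\ge2H$, Lemma B.1 gives $\sum_{t>T/2}|P\setminus O|\le2(n-D)H\le2\eta vT$. By assumption, $\bar Q\le\eta vT$. Together with (15), this yields
$$\bar R\ge\varepsilon\Big[\frac T2\Big(\frac18-8\eta\Big)v-6\eta vT\Big]=\frac{\varepsilon vT}{32}.\qquad∎$$

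### Proof of Theorem 5.5

We may assume that $R_{\max}=\sup_{\boldsymbol\mu}R(T)$ is finite.

**Separating the layers.** Let $\mathcal M'=\bigoplus_j\mathcal M_j$. Its bases are the bases $B$ of $\mathcal M$ with $|B\cap E_{\le j}|=r(E_{\le j})$ for all $j$. Given an instance $\boldsymbol\mu\in[0,1]^E$ on $\mathcal M'$ and a number $\lambda>n$, subtract $j\lambda$ from all rewards in layer $j$. Feed the shifted rewards to the policy for $\mathcal M$.

Under the shifted means, every basis of $\mathcal M$ that is not a basis of $\mathcal M'$ has regret at least $\lambda-n$. The probability of ever playing one is thus at most $R_{\max}/(\lambda-n)$. Moreover, with probability tending to one as $\lambda\to\infty$, uniformly in $\boldsymbol\mu$, the empirical means stay ordered by layer through round $T$. The leaders in $\mathcal M$ and $\mathcal M'$ then coincide.

Copy the simulated policy as long as it proposes a basis of $\mathcal M'$ and the two leaders coincide. After the first failure, always play the leader of $\mathcal M'$. The resulting policy has $Q(T)\le kT$ and regret at most $R_{\max}+o(1)$ on $[0,1]^E$. It therefore suffices to prove the bound on $\mathcal M'$ with means in $[0,1]$.

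**Sharing the budget.** Let layer $j$ have size $n_j$ and density $x_j$, and put $v_j=n_jx_j(1-x_j)$. Give the layers independent priors as in Lemma 5.4, with parameters $\varepsilon_j$. Regret and challenges add over the layers. The lemma applies to each layer, with the other layers regarded as internal randomness of the policy. Note that $x_jT\ge n$.

Using case (a) in every layer gives an average regret of at least
$$\sum_j\frac{c_1v_j}{32}\sqrt{T/x_j}=\frac{c_1}{32}\,\Gamma\sqrt T.$$

For the second term of $\Psi_k$, define
$$\omega_j=n_jx_j^{2/3}(1-x_j),\qquad\Omega=\sum_j\omega_j=\Lambda^{2/3},\qquad h_j=\bigg\lceil\frac{2kTx_j^{2/3}}{c_1\Omega}\bigg\rceil.$$
Since $T\ge n^3$, the quantity inside the ceiling is at least $n$. Take $\varepsilon_j=c_1/\sqrt{h_j}$ if $h_j\le c_1x_jT$, and $\varepsilon_j=c_1/\sqrt{x_jT}$ otherwise. In both cases $\varepsilon_j\ge c_1^{3/2}/\sqrt{h_j}$, so
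$$\varepsilon_jv_jT\ge c\,\omega_j\sqrt{\Omega T/k}.$$

Let $\bar Q_j$ be the average number of challenges in layer $j$ under this prior. Since $\sum_j\bar Q_j\le kT$, the layers with $\bar Q_j\le2kT\omega_j/\Omega$ have total $\omega$-weight at least $\Omega/2$. Each of them satisfies $\bar Q_j\le c_1n_j(1-x_j)h_j$, so one of the two cases of Lemma 5.4 applies to it.

The average regret is therefore at least $c\,\Omega^{3/2}\sqrt{T/k}=c\Lambda\sqrt{T/k}$. Taking the better of the two priors proves the theorem. ∎

## F The Additive Term

*Proof of Theorem 5.6.* Independently in each block, choose a uniformly random element and give it mean $\Delta$. Give all other elements mean zero. Put
$$h=\lfloor c_1^2/\Delta^2\rfloor,\qquad H=Kh,\qquad T_0=\lfloor c_1nh/k\rfloor.$$
If $\Delta\le c_1/\sqrt n$ and $k\le c_1n/(2K)$, then $h\ge n$ and $2H\le T_0\le T$.

Lemma 5.3 applies at horizon $T_0$, with $Q(T_0)\le c_1nh$. Since $\nu(O)\le\nu(F)+|O\setminus F|$, it gives $\mathbb E\,\nu(O(T_0))\le7\eta n$. Call a block *crowded* if it has more than $\lfloor m/2\rfloor$ elements in $O(T_0)$. A crowded block contributes at least $\lfloor m/2\rfloor\ge m/3$ to the nullity. So the expected number of crowded blocks is at most $21\eta D$.

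Call $e\in O(T_0)$ *early* if it is among the first $\lfloor m/2\rfloor$ elements of its block to reach $H$ observations, with ties broken in a fixed order. The event that $e$ is early depends on row $e$ only through its first $H$ entries.

Compare the law in which $e$ is the chosen element of its block with the law in which that whole block has mean zero. By Pinsker's inequality, the probabilities that $e$ is early differ by at most $\Delta\sqrt H/2\le\eta$. Under the second law, these probabilities sum over the block to at most $m/2$. So the chosen element is early with probability at most $1/2+\eta$.

If the chosen element is not early and its block is not crowded, then it lies outside $O(T_0)$. The expected number of such blocks is at least $(1/2-22\eta)D\ge D/3$. In each of them, the chosen element is played at most $H\le T_0/2$ times in the first $T_0$ rounds. The average regret is therefore at least
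$$\frac{\Delta DT_0}6\ge c\,\frac{nD}{k\Delta}.\qquad∎$$
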